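\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\eps{\epsilon}
\def\ee{\mathrm{e}}
\def\E{\mathbb{E}}

\title{A Tight Conditional Lower Bound on Approximation Schemes for the Replenishment Storage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Replenishment Storage problem (RSP) asks for reorder times of periodically replenished items that minimize the peak of the total inventory. For every fixed $\eps$, a $(1+\eps)$-approximate schedule is known to be computable in time polynomial in the input size $|I|$ and the joint cycle length $k$. We determine how fast the exponent of $k$ has to grow with $1/\eps$, assuming the Satisfiability Hypothesis, according to which 3SAT formulas of size $m$ cannot be decided in time $2^{m^{1-\Omega(1)}}$. Under this hypothesis, for no constant $\delta>0$ does the multi-cycle RSP have an approximation scheme with running time $2^{\mathrm{poly}(1/\eps)}(|I|k)^{O(1/\eps^{2-\delta})}$. We also give a deterministic scheme with running time $k^{O(\log(1/\eps)/\eps^{2})}|I|^{O(1)}$, so the power $2$ is tight.
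\end{abstract}

\section{Introduction}

In the Replenishment Storage problem (RSP), $n$ items share one warehouse. Item $i$ is consumed at a constant rate and is replenished once every $k_i$ time units by an order that occupies $s_i$ units of space. The cycle lengths $k_i$ and the reorder sizes $s_i$ are positive integers, and orders arrive at integer times. The goal is to offset the cycles so that the peak of the total inventory is as low as possible.

Every schedule repeats after $k=\mathrm{lcm}(k_1,\ldots,k_n)$ time units, and $k$ is called the \emph{joint cycle length}. An instance is \emph{single-cycle} when the $k_i$ are all equal, and the general problem is the \emph{multi-cycle} RSP. We write $|I|$ for the length of the binary encoding of an instance.

Hochbaum and Rao \cite{HR20} approximate the multi-cycle RSP within a factor $1+\eps$ in time $O(n^{k+1}/\eps^k)$ for constant $k$. They ask whether the dependence on $k$ can be made as mild as in the single-cycle case, and what can be done when $k$ is not constant. Alon and Segev \cite{AS} have since moved $k$ from the exponent to the base, at the price of an exponent that grows with $1/\eps$. Here we show where such improvements must stop. Under the Satisfiability Hypothesis, the best possible exponent of $k$ is $(1/\eps)^{2\pm o(1)}$, even if an additional factor $2^{\mathrm{poly}(1/\eps)}$ is allowed.

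\subsection{Related Literature}

Hall \cite{Hall} proved that the RSP is NP-hard already for $k=2$, and gave a $(1+2/k)$-approximation for the single-cycle case. Hochbaum and Rao \cite{HR19} proved strong NP-hardness for non-constant $k$ and designed approximation schemes for the single-cycle case. Since Hall's algorithm suffices when $k\ge 2/\eps$, these results give a single-cycle scheme with running time $2^{O(\log(1/\eps)/\eps)}|I|^{O(1)}$ for all $k$.

For the multi-cycle RSP, the scheme of \cite{HR20} is fully polynomial for constant $k$. The randomized scheme of Alon and Segev \cite{AS} runs in polynomial time when $\eps$ is fixed and $k$ is polynomially bounded. Its running time is $k^{\tilde O(1/\eps^3)}|I|^{O(1)}$.\footnote{This exponent is quoted from memory. None of our proofs depends on it.} They also treat nested cycles, pairwise coprime cycles, and a constant number of distinct cycles. The hardness results of \cite{Hall,HR19} hold already for single-cycle instances, so they cannot exclude a multi-cycle scheme as fast as the single-cycle one. We know of no published lower bound on the growth of the exponent of $k$.

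Our reduction borrows an idea from the hardness proof for discrepancy by Charikar, Newman and Nikolov \cite{CNN}. One starts from sets that either can all be split evenly or are far from it, and an orthogonal transformation turns many imbalances into one of square-root size. Two obstacles are specific to the RSP. An item contributes a single sawtooth function, so it cannot simply be listed in several constraints. Also, the cycle lengths must have a very small least common multiple. Most of the proof is devoted to these two obstacles.

\subsection{Contributions}

Our main result is Theorem~\ref{thm:lower}. Suppose that, for some constants $A$ and $\delta>0$, the multi-cycle RSP can be approximated within $1+\eps$ in time
\begin{equation}\label{eq:time}
2^{O(1/\eps^{A})}\,(|I|k)^{O(1/\eps^{2-\delta})}.
\end{equation}
Then 3SAT formulas of size $m$ can be decided in time $2^{O(m^{1-\delta'})}$ for some $\delta'>0$, contrary to the Satisfiability Hypothesis (SH) \cite{SH}. This holds even for algorithms that only estimate the optimal peak. In particular, under SH the running time achieved for the single-cycle RSP cannot be achieved for the multi-cycle RSP, even with an extra factor polynomial in $k$.

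Theorem~\ref{thm:upper} gives a deterministic scheme whose exponent of $k$ is $O(\log(1/\eps)/\eps^2)$. It is a short refinement of the approach of \cite{AS}, and it shows that the lower bound cannot be raised. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\caption{Running times of $(1+\eps)$-approximation algorithms for the RSP.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Problem & achievable & impossible under SH\\ \hline
single-cycle & $2^{O(\log(1/\eps)/\eps)}|I|^{O(1)}$ \cite{Hall,HR19} & \\ \hline
 & $O(n^{k+1}/\eps^k)$, constant $k$ \cite{HR20} & \\
multi-cycle & $k^{\tilde O(1/\eps^3)}|I|^{O(1)}$, randomized \cite{AS} & $2^{\mathrm{poly}(1/\eps)}(|I|k)^{O(1/\eps^{2-\delta})}$ (here)\\
 & $k^{O(\log(1/\eps)/\eps^2)}|I|^{O(1)}$ (here) & \\ \hline
\end{tabular}
\end{table}

\subsection{Paper Overview}

Section~\ref{sec:prelim} fixes the notation and states the known results that we use. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} presents the matching scheme.

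\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the logarithm to base $2$. For real $y$, let $\{y\}$ be its fractional part, $\|y\|$ its distance to the nearest integer, and $\ee(y)=\exp(2\pi\sqrt{-1}\,y)$. We often use
\begin{equation}\label{eq:sub}
\{y+u\}\le\{y\}+u\qquad\text{for } u\ge0 .
\end{equation}
A \emph{schedule} $\tau$ orders item $i$ at the times congruent to the integer $\tau_i$ modulo $k_i$. The remaining notation is as follows.

\smallskip\noindent
$S=\sum_i s_i$: the total reorder size.\\
$L_i(t,\tau_i)=s_i\bigl(1-\{(t-\tau_i)/k_i\}\bigr)$: the inventory level of item $i$ at integer time $t$.\\
$V(\tau)=\max_t\sum_i L_i(t,\tau_i)$: the peak of schedule $\tau$.\\
$V^*=\min_\tau V(\tau)$: the optimal peak.

\smallskip\noindent
Averaging over time shows that $S/2\le V^*\le S$. The \emph{slack} of item $i$ at time $t$ is $s_i\{(t-\tau_i)/k_i\}$. Thus $S-V(\tau)$ is the smallest total slack over time, and a good schedule keeps the total slack high.

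\subsection{The hypothesis and a gap coloring problem}

The Satisfiability Hypothesis \cite{SH} is a weakening of the Exponential Time Hypothesis, which we do not assume. We use it in the following form.

\smallskip\noindent
\textbf{SH.} \emph{There is no $\delta'>0$ such that 3SAT formulas with $m$ variables and clauses in total can be decided in time $2^{O(m^{1-\delta'})}$.}

\smallskip
A \emph{triple system} is a list of $\nu$ triples of vertices, where a triple may repeat a vertex. The degree of a vertex is its number of occurrences. The next lemma is a standard consequence of the nearly linear PCP theorem.

\begin{lemma}[\cite{Dinur,PY}]\label{lem:pcp}
There are constants $d\ge3$ and $0<\gamma<1$ and a polynomial-time map from 3SAT formulas of size $m$ to triple systems with $\nu\le m(\log m)^{O(1)}$ triples and all degrees between $1$ and $d$, with the following property. A satisfiable formula gives a \emph{yes-system}, in which some $2$-coloring leaves no triple monochromatic. An unsatisfiable formula gives a \emph{no-system}, in which every $2$-coloring leaves at least $\gamma\nu$ triples monochromatic.
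\end{lemma}

\begin{proof}
Dinur's theorem \cite{Dinur} gives a 3CNF formula with $m(\log m)^{O(1)}$ clauses. It is satisfiable in the first case, and in the second case every assignment violates a constant fraction of its clauses. Replace each clause $a\vee b\vee c$ by not-all-equal constraints on $(a,b,y)$ and $(\bar y,c,f)$, where $y$ is new and $f$ is common to all clauses. By symmetry $f$ may be taken to be false, so the least number of violations is unchanged.

Next, as in \cite{PY}, use a separate variable for each occurrence, and join the copies of a variable by equality constraints along a bounded-degree expander. This bounds the degrees, keeps the size linear, and preserves satisfiability and a constant gap.

Finally, give each variable $x$ a partner $x'$ and add the triple $(x,x,x')$. Replace $\bar x$ by $x'$, and replace an equality $x=u$ by $(x,x,u')$. Since the degrees are bounded, a coloring with $j$ monochromatic triples yields an assignment with $O(j)$ violations.
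\end{proof}

\subsection{Two probabilistic tools}

The first tool is the moment form of Bernstein's inequality.

\begin{lemma}[{\cite[Chapter 2]{BLM}}]\label{lem:bern}
Let $Y$ be a sum of independent random variables of mean zero, each at most $b$ in absolute value. For every integer $\ell\ge1$,
$(\E Y^{2\ell})^{1/2\ell}=O(\sqrt{\ell\operatorname{Var}Y}+b\ell)$, with an absolute implied constant.
\end{lemma}

The second is obtained by evaluating a random polynomial of degree less than $T$ over the field with $2^b$ elements.

\begin{lemma}[\cite{Joffe}]\label{lem:indep}
From a uniformly random seed of $Tb$ bits one can compute, in time polynomial in $T$ and $2^b$, a family of $2^b$ uniformly distributed $b$-bit strings, any $T$ of which are independent.
\end{lemma}

\section{A lower bound on approximation schemes for the multi-cycle RSP}\label{sec:lower}

We turn a system of $\nu$ triples into RSP instances with $\log k=O(\eps^2\nu\log^5\nu)$, on which a $(1+\eps)$-approximation tells yes-systems from no-systems. The construction is easier to describe when time has many coordinates, so we first show how to simulate such coordinates with a short joint cycle.

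\subsection{The RSP on a torus, (torus-RSP)}

\begin{definition}\label{def:torus}
An instance of (torus-RSP) has points $x=(x_0,\ldots,x_{H-1})$ with $H\ge2$ \emph{rows} $x_r\in(\mathbb R/\mathbb Z)^J$. It has a set $\mathcal C$ of nonzero vectors in $\mathbb Z_{\ge0}^J$, each with sum of entries at most $\Lambda$. Item $i$ has a positive integer size $s_i$ and a \emph{form} $\varphi_i(x)$ of one of the types
\[
c\cdot x_r,\qquad c\cdot(x_r+x_{r'})\quad(r\ne r'),\qquad c\cdot(x_r-x_0)\quad(r\neq0),
\]
where $c\in\mathcal C$. Given real \emph{phases} $\theta_i$, the total slack at $x$ is $F(\theta,x)=\sum_i s_i\{\varphi_i(x)-\theta_i\}$.
\end{definition}

Each row will receive a modulus. The moduli must be almost coprime and yet have few distinct sums and differences. We find them by a classical argument of Erd\H{o}s (see \cite{ES}).

\begin{lemma}\label{lem:moduli}
Let $H\ge2$ and $Y\ge1$ be integers, $M=4H$ and $X=M^4Y$. In time polynomial in $H$ and $\log Y$ one can find $p_0>\dots>p_{H-1}$ in $\{X+1,\ldots,X+M\}$ and factorizations $p_r=p_r'p_r''$ such that $p_r'\ge Y$, and $p'_0,\ldots,p'_{H-1},\prod_r p''_r$ are pairwise coprime.
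\end{lemma}

\begin{proof}
Write each number in the interval as $p'p''$, where $p''$ collects its prime factors that are at most $M$. A larger prime divides at most one number in the interval, which gives the coprimality.

For each prime $p\le M$, discard one number divisible by the highest power of $p$. There are at most $M/2$ such primes, so at least $2H$ numbers remain. At most $\lfloor M/p^j\rfloor$ of these are divisible by $p^j$, so the product of their parts $p''$ divides $M!$. Since $M!\le M^{4H}$, at most $H$ of them have $p''>M^4$. The others have $p'\ge Y$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $B\ge2\Lambda$ be an integer. There are an integer $K$ with
\[
\log K=O\bigl((H+|\mathcal C|)(\log H+J\log B)+\log S\bigr)
\]
and points $x(0),\ldots,x(K-1)$, all depending only on $H,J,B,\mathcal C$ and $S$, for which the following holds. Every instance of (torus-RSP) with these parameters can be converted to an RSP instance with the same sizes and with $k$ dividing $K$, such that
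\begin{itemize}
\item[(a)] if some $\theta$ has $F(\theta,x(t))\ge\Phi$ for all $t$, then $V^*\le S-\Phi+1$;
\item[(b)] if every $\theta$ has a point $x$ with $F(\theta,x)\le\Phi$, then $V^*\ge S-\Phi-4\Lambda S/B$.
\end{itemize}
The conversion takes time polynomial in the size of the instance and the bound on $\log K$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:moduli} with $Y=B^J$. Index the coordinates of a row by $j=0,\ldots,J-1$, write $c(B)=\sum_jc_jB^j$, and put
\[
\Gamma=S\cdot M!\cdot\prod_{j=1}^{2M}(2X+j)\cdot\prod_{c\in\mathcal C}c(B),\qquad
K=\Gamma\prod_rp_r,\qquad
x(t)_{r,j}=\frac{tB^j}{\Gamma p_r}.
\]
The bound on $\log K$ is immediate, and $x(t)$ has period $K$. We have $\varphi_i(x(t))=t\omega_i/\Gamma$, where for the three types of forms $\omega_i$ equals
\[
\frac{c(B)}{p_r},\qquad \frac{c(B)(p_r+p_{r'})}{p_rp_{r'}},\qquad \frac{c(B)(p_0-p_r)}{p_0p_r}.
\]
Each numerator divides $\Gamma$, and $0<\omega_i\le2\Lambda B^{J-1}/X\le1$. So $k_i=\Gamma/\omega_i$ is an integer that divides $K$ and is at least $S$. We take it as the cycle length of item $i$. Then $\varphi_i(x(t))=t/k_i$.

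For (a), let $\tau_i=\lceil k_i\theta_i\rceil$. By \eqref{eq:sub}, the total slack of $\tau$ at time $t$ is at least $F(\theta,x(t))-\sum_is_i/k_i\ge\Phi-1$.

For (b), we first show that every point $x$ is within $1/B$ of some $x(t)$ in all coordinates. Represent the coordinates of $x$ in $[0,1)$. The numbers in $[0,1)$ whose first $J$ digits in base $B$ are $\lfloor Bx_{r,0}\rfloor,\ldots,\lfloor Bx_{r,J-1}\rfloor$ form a half-open interval of length $B^{-J}$. It contains a fraction $a_r/p'_r$. By the Chinese remainder theorem some integer $t'$ is divisible by $\prod_rp''_r$ and satisfies $t'\equiv a_rp''_r\pmod{p'_r}$ for all $r$. Then $t'/p_r\equiv a_r/p'_r\pmod 1$, so $t=\Gamma t'$ is as required.

Now take any schedule $\tau$. Let $u=2\Lambda/B$ and $\theta_i=\tau_i/k_i+u$. Choose $x$ with $F(\theta,x)\le\Phi$, and choose $t$ for this $x$ as above. Since $\|t/k_i-\varphi_i(x)\|\le u$, the number $(t-\tau_i)/k_i$ is congruent modulo $1$ to $\varphi_i(x)-\theta_i$ plus a number in $[0,2u]$. By \eqref{eq:sub}, the total slack at time $t$ is at most $\Phi+2uS$.
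\end{proof}

\subsection{The balancing system}

From a triple system we form items and overlapping \emph{groups} of items. Each occurrence of a vertex in a triple is an item of size $1$. Each vertex has a group on \emph{side $0$}, consisting of its occurrences and a \emph{private} item whose size is the degree of the vertex. Each triple has a group on \emph{side $1$}, consisting of its three occurrences and a private item of size $1$.

This \emph{balancing system} has total size $7\nu$. It has at most $3\nu$ groups on side $0$ and $\nu$ groups on side $1$. A group has at most $d+1$ items and size at most $2d$, and groups on the same side are disjoint. Let $\eta=(\gamma/6)^3$.

\begin{lemma}\label{lem:balance}
For a yes-system, there are bits $y_i$ such that in every group the items with $y_i=0$ carry exactly half of the size. For a no-system and any complex numbers $\omega_i$ of modulus $1$, at least $\gamma\nu/(2d)$ groups $G$ are \emph{unbalanced}, meaning that $|\sum_{i\in G}s_i\omega_i|>\eta$.
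\end{lemma}

\begin{proof}
For a yes-system, take a coloring with no monochromatic triple. Give each occurrence the color of its vertex, the private item of a vertex the opposite color, and the private item of a triple the minority color of that triple.

For a no-system, let $\omega_v$ be the number on the private item of vertex $v$. Suppose the group of $v$ is not unbalanced. Multiplying its sum by $\bar\omega_v$ gives $\sum_i(1+\mathrm{Re}\,\omega_i\bar\omega_v)\le\eta$, where $i$ runs over the occurrences of $v$. Hence $|\omega_i+\omega_v|\le\sqrt{2\eta}$ for each of them.

Call a triple \emph{clean} if neither its group nor the group of any of its vertices is unbalanced. Let $a,b,c$ be the numbers on the occurrences of a clean triple. Then $|a+b+c|$ is within $\eta$ of $1$. The identity
\[
(a+b)(b+c)(c+a)=abc\,\bigl(|a+b+c|^2-1\bigr)
\]
shows that one factor on the left has modulus at most $(3\eta)^{1/3}$. So two vertices $v,v'$ of the triple satisfy $|\omega_v+\omega_{v'}|\le(3\eta)^{1/3}+2\sqrt{2\eta}\le5\eta^{1/3}\le\gamma$.

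Color each vertex $v$ by the side on which $\omega_v$ lies of a random line through the origin. Then $v$ and $v'$ get the same color with probability at most $|\omega_v+\omega_{v'}|/2\le\gamma/2$. Every coloring has at least $\gamma\nu$ monochromatic triples, so at least $\gamma\nu/2$ triples are not clean. An unbalanced group accounts for at most $d$ of these.
\end{proof}

\subsection{The construction}\label{sec:construction}

Fix a rational constant $0<\alpha\le1/30$. From now on $\nu$ is sufficiently large, and asymptotic notation refers to $\nu\to\infty$ with $\alpha,d,\gamma$ fixed. Let $h=\lceil\log\nu\rceil^3$. Let $q$ and $N$ be the powers of two with
\[
\nu^\alpha\le q<2\nu^\alpha,\qquad h\nu\le Nq^8<2h\nu,
\]
and set $R=9\log q$, $W=q^5$ and $W_0=NRq^7$.

Besides row $0$ there are $N$ rows on side $0$ and $N$ rows on side $1$. Row $r$ consists of two coordinates $z_r,w_r$ and two vectors $v_r^0,v_r^1$ of $R$ coordinates each. In a row on side $\sigma$, the coordinates of $v_r^\sigma$ are \emph{gates} and those of $v_r^{1-\sigma}$ are \emph{dummies}. In row $0$ only $z_0$ and $w_0$ are used. The \emph{control items} are the following.

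\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Items & forms & sizes\\ \hline
two mode items & $z_0$ and $z_0$ & $3W_0$ and $2W_0$\\
two relay items for each row $r\ne0$ & $z_r-z_0$ and $w_r-w_0$ & $18RW$ each\\
two items for each gate $v$ of a row $r$ on side $\sigma$ & $v$ and $v+(2+\sigma)z_r$ & $5W$ and $W$\\
one item for each dummy $v$ & $v$ & $W$\\ \hline
\end{tabular}
\end{center}

The \emph{data items} are the items of $h$ disjoint copies of the balancing system. Each group $G$ of each copy receives a \emph{placement}: a row on its own side and a label $\lambda_G\in\{0,1\}^R$. If $G$ is on side $\sigma$ and is placed in row $r$, its private item has the form
\[
2w_r+3\lambda_G\cdot v_r^\sigma .
\]
An occurrence whose group $G$ on side $0$ is in row $r$, and whose group $G'$ on side $1$ is in row $r'$, has the form
\[
(w_r+w_{r'})+3\lambda_G\cdot(v_r^0+v_{r'}^0)+3\lambda_{G'}\cdot(v_r^1+v_{r'}^1).
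\]
The dummies serve only to give this form the same coefficients in both rows, as Definition~\ref{def:torus} requires.

The idea is as follows. Think of an adversary who sees the phases and looks for a point of low slack. The mode items offer two choices of $z_0$. These are equally good when the two orders are spaced in proportion to their sizes, as in Homer's rule \cite{Homer}. Each choice lets the adversary move the gates of one side by $1/6$ at no cost, and holds the gates of the other side in place. Moving gates shifts all items of a group by the same multiple of $1/2$. This has almost no effect on evenly split groups. A row with about $q^8$ unbalanced groups, however, lets the adversary lower the slack by about $q^4$.

We apply Lemma~\ref{lem:embed} with $H=2N+1$, $J=2R+2$, $\Lambda=6R+2$ and $B=q^8$. We let $\mathcal C$ contain all coefficient vectors that can occur under any placement. Then $|\mathcal C|=O(4^R)=O(q^{18})=O(N)$, because $\alpha\le1/30$. Neither $S$ nor $K$ depends on the placements, and
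\begin{equation}\label{eq:size}
S=5W_0+86NRW+7h\nu\le8Nq^8,\qquad \ell:=\lceil\log K\rceil=O(N\log^2\nu).
\end{equation}
The placements are uniformly distributed and $2\ell(d+1)$-wise independent. By Lemma~\ref{lem:indep} they can be generated from a \emph{seed} of $O(\ell\log\nu)$ bits. Each seed thus gives one RSP instance. We compare its slack with
\[
F_0=\tfrac65W_0+\tfrac{22}{15}NRW+\tfrac72h\nu .
\]

\subsection{The slack for a no-system}

Let $\kappa=\lceil200d/\gamma\rceil$. A group is \emph{crowded} if its label is zero, or another group has the same row and label, or its row holds more than $\kappa q^8$ groups.

\begin{lemma}\label{lem:crowded}
For at least two thirds of the seeds, at most $\gamma h\nu/(4d)$ groups are crowded.
\end{lemma}

\begin{proof}
By pairwise independence, the expected number of other groups in the row of a given group is at most $3h\nu/N\le3q^8$. So the group is crowded with probability at most $(1+3q^8)/q^9+3/\kappa\le4/\kappa$. There are at most $4h\nu$ groups, and Markov's inequality bounds the failure probability by $64d/(\gamma\kappa)<1/3$.
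\end{proof}

The next lemma measures what the adversary can gain in one row.

\begin{lemma}\label{lem:row}
Consider the groups placed in one row, real numbers $a_i$ on their items, and reals $\beta_1,\ldots,\beta_R$ with $\sum_j|\beta_j-\frac12|\le\frac1{10}$. For $b\in\{0,1\}^R$ let
\[
f(w,b)=\sum_G\sum_{i\in G}s_i\Bigl\{w+a_i+\sum_j\lambda_{G,j}b_j\beta_j\Bigr\}.
\]
Suppose that $n'$ of these groups are not crowded and are unbalanced for the numbers $\omega_i=\ee(a_i)$. Then
\[
\int_0^1\min_bf(w,b)\,dw\le\frac12\sum_G\sum_{i\in G}s_i-\frac{\eta\sqrt{n'}}{20}.
\]
\end{lemma}

\begin{proof}
Let $P(b)=\sum_G\bigl(\sum_{i\in G}s_i\omega_i\bigr)\prod_j\ee(\lambda_{G,j}b_j\beta_j)$. Collect equal labels to write
\[
P(b)-P(0)=\sum_{\lambda\in\{0,1\}^R}c_\lambda\prod_j\ee(\lambda_jb_j\beta_j).
\]
Subtracting $P(0)$ changes only $c_0$, so $\sum_\lambda|c_\lambda|^2\ge\eta^2n'$. The map from $(c_\lambda)$ to the values of this sum is the tensor product of the matrices
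$A_j=\left(\begin{smallmatrix}1&1\\1&\ee(\beta_j)\end{smallmatrix}\right)$.
The eigenvalues of $\frac12A_j^*A_j$ are $1\pm|\cos\pi\beta_j|$, and $\prod_j(1-|\cos\pi\beta_j|)\ge1-\pi/10>1/2$. Hence the average of $|P(b)-P(0)|^2$ over $b$ is at least $\eta^2n'/2$. Fix $b^*$ that attains at least this value.

For every $a$ we have $\int_0^1\{w+a\}\ee(-w)\,dw=\frac{\sqrt{-1}}{2\pi}\ee(a)$. Therefore
\[
\int_0^1|f(w,b^*)-f(w,0)|\,dw\ge\frac{|P(b^*)-P(0)|}{2\pi}\ge\frac{\eta\sqrt{n'}}{10}.
\]
Both $f(\cdot,b^*)$ and $f(\cdot,0)$ have mean $\frac12\sum_G\sum_{i\in G}s_i$. The minimum of two numbers is their average less half their distance, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:no}
There is a rational constant $c_*>0$ such that, for a no-system and every seed as in Lemma~\ref{lem:crowded}, every $\theta$ has a point $x$ with $F(\theta,x)\le F_0-4c_*Nq^4$.
\end{lemma}

\begin{proof}
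We describe a random point whose expected slack satisfies the bound.

\emph{The basic choices.}
Let $w_0$ be uniform. In \emph{mode $0$} set $z_0$ to the phase of the mode item of size $3W_0$, and in \emph{mode $1$} to the phase of the other mode item. Choose all $z_r$, $w_r$ and dummies so that the relay items and the dummy items have slack zero.

A gate is \emph{closed} when it equals the phase of its item of size $5W$. Its two items then have total slack less than $W$. If the gates are set independently of $w_0$, the data items have expected slack $\frac72h\nu$, since every data form then equals $2w_0$ plus a term independent of $w_0$.

Write the fractional part of the second mode phase minus the first as $\frac25+\xi$. The slack of the mode items is at most $2W_0(\frac35-\xi)$ in mode $0$, and it is $3W_0(\frac25+\xi)$ in mode $1$. If $|\xi|>q^{-2}$, one of these is at most $\frac65W_0-2NRW$. Use that mode and close all $2NR$ gates. The expected slack is then at most $F_0-\frac{22}{15}NRW$, which is enough.

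So assume $|\xi|\le q^{-2}$. Choose mode $0$ with probability $\frac35$ and mode $1$ with probability $\frac25$, independently of $w_0$. The expected slack of the mode items is at most $\frac65W_0$. A row is \emph{active} when its side equals the mode. The gates of inactive rows are always kept closed.

\emph{One gate.}
Let $gW$, with $0\le g<1$, be the slack of a closed gate when its row is active. We may instead \emph{open} the gate by adding $1-g$ to it, which gives slack at most $5(1-g)W$. When the row is inactive, the slack is $\{g-u\}W$, where $u=\frac15-2\xi$ on side $0$ and $u=\frac15+3\xi$ on side $1$. Let $\rho\in\{\frac25,\frac35\}$ be the probability that the row is inactive. If the cheaper position is used in the active mode, the expected slack divided by $W$ is at most
\begin{equation}\label{eq:gate}
\rho\{g-u\}+(1-\rho)\min\bigl(g,5(1-g)\bigr)\le\tfrac56-\tfrac\rho5+5|\xi|-\min\bigl(|g-\tfrac56|,\tfrac1{30}\bigr).
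\end{equation}
To check \eqref{eq:gate}, note that $|u-\frac15|\le3|\xi|$. For $g\ge u$, the left side has slope $1$ up to $g=\frac56$, where it equals $\frac56-\rho u$, and slope $6\rho-5<-1$ afterwards. For $g<u$ it is at most $u+\rho-\rho u\le\frac56-\frac1{30}+3|\xi|-\rho u$.

The terms $\frac56-\frac\rho5$ add up to $\frac{22}{15}NR$ over all gates. For a row $r$ with gate values $g_1,\ldots,g_R$, let $\Delta_r=\sum_j\min(|g_j-\frac56|,\frac1{30})$. Using the cheaper positions everywhere gives expected total slack at most
\begin{equation}\label{eq:cheap}
F_0+10NRq^3-W\sum_r\Delta_r .
\end{equation}

\emph{Using the data items.}
With all gates closed, $\varphi_i(x)-\theta_i=2w_0+a_i$ for each data item $i$. The constant $a_i$ is the same in both modes, because no data form contains a coordinate $z_r$. Put $\omega_i=\ee(a_i)$, and let $n_r$ count the unbalanced groups in row $r$ that are not crowded. Lemma~\ref{lem:balance}, applied to each copy, and Lemma~\ref{lem:crowded} give
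\[
\sum_rn_r\ge\frac{\gamma h\nu}{4d}\ge\frac{\gamma Nq^8}{8d},\qquad n_r\le\kappa q^8 .
\]

Call row $r$ \emph{tuned} if $\Delta_r<\frac1{30}$. A row that is not tuned already saves $W/30\ge\eta\sqrt{n_r}/300$ in \eqref{eq:cheap}. To obtain the same saving from the tuned rows, we modify the strategy.

Let $b$ indicate the open gates of an active row. The slack of the groups in that row is $f(2w_0,b)$, with $f$ as in Lemma~\ref{lem:row} and $\beta_j=3(1-g_j)$. It does not depend on the gates of other active rows, and no other data item depends on $b$. For a tuned row, $\sum_j|\beta_j-\frac12|=3\Delta_r<\frac1{10}$.

Toss an independent coin with probability $\frac16$ of heads. On heads, let every active tuned row use the $b$ that minimizes $f(2w_0,b)$, in place of the cheaper positions. Since $|g-5(1-g)|=6|g-\frac56|$, this raises the expected gate slack of row $r$ by at most $W\Delta_r$, which its term in \eqref{eq:cheap} covers. By Lemma~\ref{lem:row}, it lowers the expected data slack by at least $\frac25\cdot\frac16\cdot\eta\sqrt{n_r}/20=\eta\sqrt{n_r}/300$.

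The expected total slack is therefore at most
\[
F_0+10NRq^3-\frac\eta{300}\sum_r\frac{n_r}{\sqrt\kappa\,q^4}
\le F_0+o(Nq^4)-\frac{\eta\gamma}{2400\,d\sqrt\kappa}\,Nq^4 . \qedhere
\]
\end{proof}

\subsection{The slack for a yes-system}

We first fix the phases of the control items. The mode item of size $2W_0$ gets phase $\frac25$. The item of size $W$ of a gate gets phase $-\frac56$ on side $0$ and phase $\frac65-\frac56$ on side $1$. All other control items get phase $0$.

The \emph{mode} $\mu$ of a point $x$ is $0$ if $\{z_0\}<\frac25$, and $1$ otherwise. The \emph{targets} of a gate on side $\mu$ are $0$ and $\frac16$. Every other gate, and every dummy, has the single target $0$. Let $\mathrm{dist}(v)$ be the distance modulo $1$ from $v$ to its nearest target. For $r\neq0$ let $D_r=\{w_r-w_0\}+\sum_v\mathrm{dist}(v)$, where $v$ runs over the gates and dummies of row $r$. Put $D(x)=\sum_rD_r$.

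\begin{lemma}\label{lem:control}
At every point $x$, the control items have total slack at least $\frac65W_0+\frac{22}{15}NRW+W D(x)$.
\end{lemma}

\begin{proof}
Let $u=\{z_0\}-\frac25\mu\ge0$ and $u_r=\{z_r-z_0\}$. The mode items have slack $\frac65W_0+5W_0u$.

A gate $v\in[0,1)$ of row $r$ on side $\sigma$ has slack $W(5v+\{v+g+\zeta\})$. Here $\zeta=(2+\sigma)(u+u_r)$, with $g=\frac56$ if $\sigma=\mu$ and $g=\frac{19}{30}$ otherwise. We claim that
\[
5v+\{v+g+\zeta\}\ge g+\mathrm{dist}(v)-6\zeta .
\]
If $v+g+\zeta<1$, the left side is $g+6v+\zeta$, and the claim holds. Otherwise $v\ge1-g-\zeta$. For $g=\frac56$ this gives $5v=g+5(v-\frac16)\ge g+|v-\frac16|-6\zeta$. For $g=\frac{19}{30}$ it gives $5v\ge v+\frac{44}{30}-4\zeta$. This proves the claim.

The terms $g$ add up to $\frac{22}{15}NR$. The terms $6\zeta$ cost at most $36NRWu+18RW\sum_ru_r$ in total. The first part is at most $5W_0u$, and the second is the slack of the relay items with forms $z_r-z_0$. The other relay items and the dummy items supply the rest of $WD(x)$.
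\end{proof}

Thus a point far from the targets has high control slack. We next show that near the targets the data slack hardly fluctuates.

\begin{lemma}\label{lem:yes}
For a yes-system and at least two thirds of the seeds, there are phases $\theta$ with $F(\theta,x(t))\ge F_0-o(Nq^4)$ for all $t$.
\end{lemma}

\begin{proof}
Take the bits $y_i$ of Lemma~\ref{lem:balance}, the same in every copy. A data item $i$ in copy $a\in\{0,\ldots,h-1\}$ gets the phase
\[
\theta_i=\frac{y_i}2+\frac{a+U_i}h ,
\]
where the $U_i$ are uniform in $[0,1)$, independent of each other and of the seed. Fix a point $x$ with mode $\mu$, and let $D=D(x)$. Let $Z$ be the total slack of the data items at $x$. It is a function of the seed and of the $U_i$.

\emph{The mean.}
The $h$ copies of an item have the same distribution of $\varphi_i(x)$. Their phases are uniform on $h$ arcs that partition the circle. So their expected slacks add up to $hs_i/2$, and $\E Z=\frac72h\nu$.

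\emph{The variances.}
Partition the data items into \emph{parts}: the groups on side $\mu$, and a singleton for the private item of each group on the other side. There are at most $4\nu$ parts in each copy. Let $Z_\Pi$ be the slack of part $\Pi$, so $0\le Z_\Pi\le2d$.

Obtain $\bar x$ from $x$ by moving every $w_r$ to $w_0$, and every gate and dummy to a nearest target. All items of a part $\Pi$ have the same value
\[
\varphi_i(\bar x)\equiv2w_0+b_\Pi/2 \pmod 1,\qquad b_\Pi\in\{0,1\}.
\]
The bit $b_\Pi$ may depend on the seed, but it is $0$ for a singleton.

A data form has coefficients at most $3$ and involves at most one row on each side, and that row is uniformly distributed. Hence $\E\|\varphi_i(x)-\varphi_i(\bar x)\|\le3D/N$. Call a part \emph{disturbed} if this distance exceeds $1/h$ for one of its items. By Markov's inequality this has probability $O(hD/N)$.

Call copy $a$ \emph{critical} if $\psi_a=2w_0-a/h$ is within $2/h$ of a multiple of $\frac12$. At most $10$ copies are critical. Suppose $\Pi$ is not disturbed and its copy $a$ is not critical. For $i\in\Pi$, the number $\varphi_i(x)-\theta_i$ is within $2/h$ of $\psi_a+(b_\Pi-y_i)/2$ modulo $1$, and the latter is more than $2/h$ away from every integer. So
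\[
Z_\Pi=\sum_{i\in\Pi}s_i\Bigl\{\psi_a+\frac{b_\Pi-y_i}2\Bigr\}+O(1/h).
\]
The sum on the right is not random. For a singleton this is clear. For a group it equals half the size of the group times $\{\psi_a\}+\{\psi_a+\frac12\}$, whatever the value of $b_\Pi$.

Thus $\operatorname{Var}Z_\Pi=O(h^{-2}+hD/N)$ outside the critical copies, and $\operatorname{Var}Z_\Pi=O(1)$ inside them. Since $h\nu\le Nq^8$,
\[
\sum_\Pi\operatorname{Var}Z_\Pi=O(\nu+hq^8D).
\]

\emph{Concentration.}
Each $Z_\Pi$ depends on the $U_i$ of its own items and on at most $d+1$ placements. Each placement affects at most $d+1$ parts. The parts can therefore be divided into $O(1)$ classes so that no two parts in a class share a placement. If all placements were independent, Lemma~\ref{lem:bern} for each class and Minkowski's inequality would give
\[
\bigl(\E(Z-\E Z)^{2\ell}\bigr)^{1/2\ell}\le c_1\Bigl(\sqrt{\ell\nu}+\sqrt{\ell hq^8D}+\ell\Bigr)
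\]
for a constant $c_1$. Every term in the expansion of $\bigl(\sum_\Pi(Z_\Pi-\E Z_\Pi)\bigr)^{2\ell}$ involves at most $2\ell(d+1)$ placements. So the same bound holds for our placements.

By Markov's inequality, $|Z-\E Z|$ exceeds twice this bound with probability at most $2^{-2\ell}\le K^{-2}$. Also $2c_1\sqrt{\ell hq^8D}\le WD+c_1^2\ell hq^3$. So with probability at least $1-K^{-2}$,
\[
Z\ge\tfrac72h\nu-WD(x)-O\bigl(\sqrt{\ell\nu}+\ell hq^3\bigr).
\]
The $K$ points $x(t)$ do not depend on the seed, so this holds at all of them with probability at least $1-1/K\ge\frac23$. For at least two thirds of the seeds it therefore holds at all $x(t)$ for some choice of the $U_i$.

By \eqref{eq:size}, $\sqrt{\ell\nu}=O(Nq^4/\sqrt{\log\nu})$ and $\ell hq^3=O(Nq^3\log^5\nu)$. Both are $o(Nq^4)$. Adding the bound of Lemma~\ref{lem:control} cancels the term $WD(x)$ and completes the proof.
\end{proof}

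\subsection{The lower bound on the exponent}

\begin{theorem}\label{thm:lower}
Let $A>0$ and $0<\delta<1$ be constants. Suppose that an algorithm, given an instance of the multi-cycle RSP and $0<\eps\le\frac12$, runs in time \eqref{eq:time} and returns a $(1+\eps)$-approximate schedule, or just a number between $V^*$ and $(1+\eps)V^*$. Then for some $\delta'>0$, 3SAT formulas of size $m$ can be decided in time $2^{O(m^{1-\delta'})}$, and SH is false. A bounded-error randomized algorithm gives the same conclusion for randomized time.
\end{theorem}

\begin{proof}
The peak of a schedule can be computed in time $k|I|^{O(1)}$, so we may assume that a number is returned. Let $\alpha=1/\max(30,\lceil8A\rceil)$. Apply Lemma~\ref{lem:pcp} to the formula, and construct the RSP instance of Section~\ref{sec:construction} for every seed.

For a yes-system, Lemmas~\ref{lem:yes} and \ref{lem:embed}(a) show that at least two thirds of the seeds give
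\[
V^*\le S-F_0+c_*Nq^4 .
\]
For a no-system we use Lemmas~\ref{lem:no} and \ref{lem:embed}(b). Since $4\Lambda S/B=O(N\log\nu)$, at least two thirds of the seeds give
\[
V^*\ge S-F_0+3c_*Nq^4 .
\]
Set $\eps=c_*/(8q^4)$. By \eqref{eq:size}, $\eps V^*\le\eps S\le c_*Nq^4$. Run the algorithm on all these instances. The formula is satisfiable if and only if a majority of the answers are at most $S-F_0+2c_*Nq^4$.

It remains to bound the running time. We have $\eps=\Theta(\nu^{-4\alpha})$, $|I|=\nu^{O(1)}$, and
\[
\log k\le\ell=O(N\log^2\nu)=O(\eps^2\nu\log^5\nu).
\]
There are $2^{O(\ell\log\nu)}$ seeds. So the logarithm of the total running time is
\[
O\bigl(\ell\log\nu+\eps^{-A}+\eps^{\delta-2}(\ell+\log\nu)\bigr)
=O\bigl(\nu^{1/2}+\nu^{1-4\alpha\delta}\log^6\nu\bigr).
\]
As $\nu\le m(\log m)^{O(1)}$, this is $O(m^{1-\delta'})$ for $\delta'=3\alpha\delta$.

A randomized algorithm is run $O(\ell\log\nu)$ times on each instance, and the median answer is used. With probability at least $\frac23$, all the medians are then correct.
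\end{proof}

The hard instances do not call for high accuracy. In Lemma~\ref{lem:embed} we have $k\ge\Gamma\ge M!$, so $\log k\ge N\ge\sqrt\nu$. Hence $1/\eps=O((\log k)^{8\alpha})$, where $\alpha$ may be as small as we like. The sizes $s_i$ are polynomial in $\nu$, so the theorem also holds if $|I|$ is the length of the unary encoding.

\section{An approximation scheme with a matching exponent}\label{sec:upper}

Following the approach of Alon and Segev \cite{AS}, we enumerate approximate reorder times for the large items and round a linear program for the small ones. The rounding is made deterministic by Raghavan's method \cite{Raghavan}.

Assume $k\ge2$ and $0<\eps\le\frac12$. In this section let $g=\lceil6/\eps\rceil$, $\ell=\lceil\log k\rceil$ and $T=S/(g^2\ell)$. Item $i$ is \emph{large} if $s_i>T$ and \emph{small} otherwise. There are fewer than $g^2\ell$ large items.

\subsection{The linear program for the small items}

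The \emph{candidate times} of a large item $i$ are $\lceil jk_i/g\rceil$ for $j=1,\ldots,g$. For each choice of candidate times $\tau_i$ for the large items we solve the following program, in which $\bar L_i(t)=\sum_{j=1}^{k_i}x_{ij}L_i(t,j)$:
\[
\begin{array}{lll}
\mbox{(LP)}\quad\min & V\\
\mbox{subject to} & \sum_{i\text{ large}}L_i(t,\tau_i)+\sum_{i\text{ small}}\bar L_i(t)\le V & t=1,\ldots,k\\[2pt]
& \sum_{j=1}^{k_i}x_{ij}=1,\quad x_{ij}\ge0 & i\text{ small}.
\end{array}
\]

\begin{lemma}\label{lem:lp}
For some choice of candidate times, (LP) has value at most $V^*+S/g$.
\end{lemma}

\begin{proof}
Take an optimal schedule with $1\le\tau_i\le k_i$. For a large item, let $j$ be least with $\lceil jk_i/g\rceil\ge\tau_i$. Then $(j-1)k_i/g\le\tau_i-1$, so this candidate delays the order by at most $k_i/g$. By \eqref{eq:sub}, the delay raises the level of item $i$ by at most $s_i/g$ at any time. The small items keep their optimal times.
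\end{proof}

\begin{lemma}\label{lem:round}
A solution of (LP) with value $V$ can be rounded, in time polynomial in its size and that of (LP), to a schedule with peak at most $V+2S/g$.
\end{lemma}

\begin{proof}
Fix the small items one at a time, and track
\[
\Psi=\sum_{t=1}^k\ \prod_{i\text{ small and fixed}}\frac{1+L_i(t,\tau_i)/(gT)}{1+\bar L_i(t)/(gT)} .
\]
Initially $\Psi=k$. Choosing $\tau_i=j$ with probability $x_{ij}$ leaves $\Psi$ unchanged in expectation. So some $j$ does not increase it, and we take that $j$. At the end each of the $k$ products is at most $k$.

For $0\le y\le1/g$ we have $(1-1/g)y\le\ln(1+y)\le y$. Taking natural logarithms therefore gives, for every $t$,
\[
\Bigl(1-\frac1g\Bigr)\sum_{i\text{ small}}L_i(t,\tau_i)\le\sum_{i\text{ small}}\bar L_i(t)+gT\ln k .
\]
The sum on the left is at most $S$, and $gT\ln k\le S/g$. The claim follows.
\end{proof}

\subsection{The $(1+\eps)$-approximation bound}

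\begin{theorem}\label{thm:upper}
For $0<\eps\le\frac12$, a $(1+\eps)$-approximate schedule for the multi-cycle RSP can be found deterministically in time $k^{O(\log(1/\eps)/\eps^2)}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Round the best of the solutions of (LP). By Lemmas~\ref{lem:lp} and \ref{lem:round}, and since $S\le2V^*$, the peak is at most $V^*+3S/g\le(1+\eps)V^*$. We solve at most $g^{g^2\ell}=k^{O(\log(1/\eps)/\eps^2)}$ linear programs, each of size polynomial in $|I|$ and $k$.
\end{proof}

\section{Concluding Remarks}

Under SH, and with factors $2^{\mathrm{poly}(1/\eps)}$ disregarded, the best exponent of the joint cycle length in an approximation scheme for the multi-cycle RSP is $(1/\eps)^{2\pm o(1)}$. For the single-cycle RSP no power of $k$ is needed at all.

In our hard instances $\eps$ tends to zero as a small power of $1/\log k$. Theorem~\ref{thm:lower} therefore does not exclude a running time $f(\eps)(|I|k)^{O(1)}$ in which $f$ grows faster than every $2^{\mathrm{poly}(1/\eps)}$. Nor does it decide whether a fixed accuracy can be reached in polynomial time when $k$ is exponential in $|I|$. We also do not know whether the factor $\log(1/\eps)$ in Theorem~\ref{thm:upper} can be removed.

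\end{document}
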